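\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dn}{\downarrow}
\DeclareMathOperator{\Int}{int}

\title{High-Likelihood Geodesics Beyond Deformed Stars:\\ A characterization of the densities that admit them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pullback geometry interpolates data along straight lines in a latent space. Such interpolation is statistically justified when the negative log-likelihood is strongly convex along the resulting geodesics, which Diepeveen and Needell proved for deformed star distributions. We determine exactly which bounded densities on $\R^d$, $d\ge2$, admit a pullback geometry with this property on an open set of probability one. The condition is that almost every point is regular and that almost every two points can be moved to a common point along regular paths of strictly increasing likelihood. Saddle points, holes and manifolds of modes are allowed. For a Morse density vanishing at infinity, the condition says only that there is a single mode. For stars with arbitrary radial profiles, and for the basin of any non-degenerate mode, no null set has to be discarded. Finally, every bounded continuous density with connected positivity set has a smooth pullback geometry of full probability whose geodesics keep the likelihood within a factor $1-\eps$ of what the best path achieves, and $\eps=0$ is impossible in general.
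\end{abstract}

\section{Introduction}

An interpolation between two observations is informative only if the points along it are plausible observations themselves. In pullback geometry one interpolates by mapping the data to a latent space, moving along a segment and mapping back. Plausibility under a density $p$ is guaranteed if $-\log p$ is strongly convex along these curves. This was shown for deformed Gaussians in \cite{DBSS}. The main theorem of Diepeveen and Needell \cite{DN} extends it to deformed stars, whose latent density has a Gaussian profile along each ray, and is the statistical basis of their Riemannian archetypal analysis.

\paragraph{Towards general unimodal densities}
One would like to know how far the guarantee extends. If the latent map is a homeomorphism of $\R^d$, there is an immediate limit: the superlevel sets of $p$ become convex, so they must be contractible. This excludes data concentrated near a closed curve. It also excludes every Morse density with a saddle point, even if the density has only one mode.

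\paragraph{Towards geometries of full probability}
To interpolate between samples, however, the latent map only has to be defined on an open set of probability one, and its image only has to be convex. We show that the obstruction then disappears, and that the admissible densities can be described completely. The key is to use a ball as latent space. A convex function on a ball can have arbitrary lower semicontinuous boundary values, so the critical points of $p$ can be sent to the boundary sphere.

\subsection{Contributions}

\begin{itemize}
\item \textbf{Stars and basins.} We extend the theorem of \cite{DN} to densities that decrease along deformed rays in an arbitrary way, with no condition on the Jacobian. We obtain the same conclusion on the entire basin of any non-degenerate mode of a smooth density (Theorem~\ref{thm:star}).
\item \textbf{A necessary and sufficient condition.} Our main result, Theorem~\ref{thm:main}, characterizes the bounded densities with a high-likelihood pullback geometry of full probability, in every dimension $d\geq2$ and every smoothness class $C^k$, $0\le k\le\infty$. For a large class of smooth densities the condition reduces to connectedness of the superlevel sets (Corollary~\ref{cor:conn}).
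\item \textbf{Multimodal densities.} With separated modes, strong convexity is impossible. We show that a single pullback geometry can still make all geodesics nearly optimal for the smallest likelihood along the path (Theorem~\ref{thm:multi}).
\end{itemize}

\subsection{Related work and broader impact}

\paragraph{Likelihood along geodesics}
After \cite{DBSS,DN}, Brinkmann et al.\ \cite[Thm.~1]{BNB} gave conditions for geodesic log-concavity of Gaussian mixtures with a common mean, under an explicit and generally curved metric. These works provide computable geometries for particular models. Our question is for which models a geometry exists.

\paragraph{Convexity after a change of variables}
The closest general results are global Morse lemmas. A proper smooth function on $\R^d$ whose only critical point is a minimum becomes a squared norm plus a constant under a homeomorphism \cite{GSW}, \cite[Prop.~2]{KS}, and under a diffeomorphism if the minimum is non-degenerate \cite[Thm.~3.3]{BCR}. Boumal, Criscitiello and Rebjock also show that smooth Polyak--{\L}ojasiewicz functions on $\R^d$ are geodesically convex for some complete metric \cite[Thm.~1.10]{BCR}, and Sontag \cite{So} weakens their gradient inequality. In all these results every critical point is a global minimizer and the sublevel sets are contractible. Theorem~\ref{thm:main} needs neither property, nor properness, at the unavoidable price of a null set. Convexification by transforming the values of a function is a different problem, treated in \cite{CR}.

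\paragraph{Tools from geometry and topology}
Several of our ingredients have classical models. Convex functions on a disc with lower semicontinuous boundary data are familiar from Lorentzian geometry, see \cite{BSS}. Generating a directed set from a single curve goes back to \cite{GKP}. Filling almost all of a manifold with one cell is the idea of \cite{Br,DH}; here this must be done while respecting every level set of $p$. For multimodal densities we combine the optimality of spanning trees for bottleneck paths \cite{Hu} with stacked polytopes \cite{Gr}.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and recalls the theorem of \cite{DN}. Section~\ref{sec:star} constructs the latent potentials and applies them to stars and basins. Section~\ref{sec:main} contains the characterization, Section~\ref{sec:multi} treats multimodal densities, and Section~\ref{sec:concl} concludes. The appendices contain the complete proofs.

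\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Throughout, $d\ge2$ and $n=d-1$. The open Euclidean unit ball of $\R^d$ is $\B^d$, and $\Sph$ is its boundary. A density is a fixed Borel function $p:\R^d\to[0,\infty)$ with integral one. We write $P$ for its probability measure and $f=-\log p$. The smoothness index is $k\in\{0,1,\dots,\infty\}$. Smooth means $C^\infty$, and a $C^0$ diffeomorphism is a homeomorphism. We often use invariance of domain: a continuous injection between manifolds of equal dimension is a homeomorphism onto an open set.

\paragraph{Pullback geometry}
A \emph{convex chart} of class $C^k$ is a $C^k$ diffeomorphism $\varphi:U\to\Omega$ from an open set $U\subset\{p>0\}$ onto an open convex set $\Omega\subset\R^d$. It is \emph{full} if $P(U)=1$. For $x,y\in U$, the pullback distance and geodesic are
\[
d^\varphi(x,y)=\|\varphi(x)-\varphi(y)\|,\qquad
\gamma^\varphi_{x,y}(t)=\varphi^{-1}\bigl((1-t)\varphi(x)+t\varphi(y)\bigr),\quad t\in[0,1].
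\]
We call $\varphi$ a \emph{high-likelihood chart} if $\Omega=\B^d$ and the latent potential $g=f\circ\varphi^{-1}$ is smooth with $\nabla^2g\succeq mI$ for some $m>0$. In that case
\begin{equation}\label{eq:sc}
\frac{d^2}{dt^2}\Bigl(-\log p\bigl(\gamma^\varphi_{x,y}(t)\bigr)\Bigr)\ge m\,d^\varphi(x,y)^2
\qquad\text{for all }x,y\in U,\ t\in[0,1].
\end{equation}

\paragraph{Deformed stars}
Let $\phi$ be a smooth diffeomorphism of $\R^d$ with constant Jacobian determinant, and let $\rho:\Sph\to(0,\infty)$ be continuous. Let $\nu$ be concave and strictly increasing with $\nu(0+)=0$ and $0<\nu'(0+)<\infty$. Put $\psi_\rho(y)=y/\rho(y/\|y\|)$ and $\chi_\nu(y)=\nu(\|y\|)y/\|y\|$, both fixing $0$. The high-likelihood geodesics theorem of \cite{DN} states that, for
\begin{equation}\label{eq:dn}
p\propto\exp\bigl(-\tfrac12\|\psi_\rho\circ\phi\|^2\bigr),\qquad \varphi=\chi_\nu\circ\psi_\rho\circ\phi,
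\end{equation}
the function $f\circ\gamma^\varphi_{x,y}$ is strongly convex whenever $x\ne y$.

\section{Pullback geometry for stars and basins}\label{sec:star}

We begin with densities that already come with a system of rays. The proofs are in Appendix~\ref{app:star}.

\subsection{Latent potentials with prescribed limits}

In \eqref{eq:dn}, $f$ tends to infinity along every ray. In general a ray may end at a finite level that depends discontinuously on its direction, and the latent potential has to reproduce this.

Let $o$ be the origin or a point of $\Sph$, and let $S_o=\Sph\setminus\{o\}$. For $z\in\B^d\setminus\{o\}$, let $\omega(z)\in S_o$ be the point where the ray from $o$ through $z$ leaves the ball.

\begin{lemma}\label{lem:pot}
Let $m>0$ and let $b:S_o\to(0,\infty]$ be lower semicontinuous with $b(\omega)\ge\frac m2\|\omega-o\|^2$.

Then there is a smooth $g:\B^d\to[0,\infty)$ with $\nabla^2g\succeq mI$ such that $\Lambda(z)=(\omega(z),g(z))$ is a smooth diffeomorphism
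\[
\Lambda:\B^d\setminus\{o\}\to\{(\omega,t):\omega\in S_o,\ 0<t<b(\omega)\}.
\]
If $o=0$, then in addition $g(z)=\frac m2\|z\|^2$ for $\|z\|\le\frac12$.
\end{lemma}

\subsection{High-likelihood charts along rays}

\begin{theorem}[stars and basins]\label{thm:star}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $\phi:U\to S$ be a homeomorphism from an open set $U\subset\{p>0\}$ onto an open set that is star-shaped about $0$. Suppose that $p\circ\phi^{-1}$ is continuous and strictly decreasing along each ray from $0$. Then there is a ray-preserving homeomorphism $\psi:S\to\B^d$ such that $\psi\circ\phi$ is a high-likelihood chart on all of $U$.
\item Let $p$ be smooth and let $x_*$ be a local maximizer of $p$ with non-degenerate Hessian. Let $W$ be the set of points whose trajectory under $-\nabla f$ converges to $x_*$. Then there is a smooth high-likelihood chart on all of $W$.
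\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Label each point by its ray, or its trajectory, and by its value of $f$. Then apply $\Lambda^{-1}$.
\end{proof}

\begin{remark}
Part (i) and its proof contain the theorem of \cite{DN}. The proof works with any strongly convex $g$ that has minimum $g(0)=0$ and the correct suprema along rays. For \eqref{eq:dn} we have $U=\R^d$ and all suprema are infinite. The choice $g(z)=\frac12\nu^{-1}(\|z\|)^2$ on $\{\|z\|<\sup\nu\}$ gives exactly $\psi=\chi_\nu\circ\psi_\rho$. This $g$ is $c^2$-strongly convex for $c=1/\nu'(0+)$. Indeed, $\nu^{-1}(r)=cr+v(r)$ with $v$ non-negative, non-decreasing and convex, and $2crv+v^2$ inherits these three properties.
\end{remark}

\section{Pullback geometry for confluent distributions}\label{sec:main}

We now assume no rays, no distinguished mode and no gradient flow. The proofs are in Appendix~\ref{app:main}.

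\subsection{Confluent distributions}

Fix $k$. A \emph{box} is an open set $Q\subset\{p>0\}$ together with a map $\pi_Q$ such that
\[
(\pi_Q,f):Q\to\B^n\times(a,a')
\]
is a $C^k$ diffeomorphism for some reals $a<a'$. The \emph{regular set} $R$ is the union of all boxes. For $k\ge1$, it consists of the points near which $f$ is finite and $C^k$ with non-zero gradient. An \emph{improving path} is a continuous map $[0,1]\to R$ along which $p$ strictly increases. We write $y\prec x$ if there is an improving path from $x$ to $y$, so that $f(y)<f(x)$.

\begin{definition}
The density $p$ is \emph{$C^k$-confluent} if $P(R)=1$ and, for $P\otimes P$-almost every $(x,y)$, there is a point $z$ with $z\prec x$ and $z\prec y$.
\end{definition}

The paths in this definition are chosen separately for each pair, with no compatibility between pairs.

\subsection{The characterization}

A strongly convex function is bounded below, so it is natural to restrict to bounded densities.

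\begin{theorem}[existence of high-likelihood geodesics]\label{thm:main}
Let $p$ be a bounded density on $\R^d$, $d\ge2$, and let $0\le k\le\infty$.

Then the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is a full high-likelihood chart of class $C^k$. In particular, \eqref{eq:sc} holds for all pairs of points in an open set of probability one.
\item There is a full convex chart $\varphi$ of class $C^k$ for which $f\circ\varphi^{-1}$ is $C^k$ and strictly convex.
\item The density $p$ is $C^k$-confluent.
\end{enumerate}
For $k=0$, strict convexity in (ii) may be weakened to
\begin{equation}\label{eq:qc}
p(\gamma^\varphi_{x,y}(t))>\min\{p(x),p(y)\}\qquad(x\ne y,\ 0<t<1).
\end{equation}
\end{theorem}

\begin{proof}[Proof sketch]
The substantial implication is (iii)$\Rightarrow$(i). Confluence yields one curve that can be reached from every regular point by an improving path. We thicken it to a tube in which $f$ is the last coordinate. We then grow thin branches from the tube, backwards along improving paths, and widen each branch to fill most of a prescribed box. If the boxes are treated in order of their lowest value of $f$, no branch cuts a box that is still waiting. In the limit, a set of probability one is parametrized by $\{(\theta,t):0<t<b(\theta)\}$, with $f=t$ up to a constant and $b$ lower semicontinuous. Lemma~\ref{lem:pot}, with $o$ on the sphere, finishes the proof.
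\end{proof}

For many smooth densities, confluence can be read off from the superlevel sets.

\begin{corollary}\label{cor:conn}
Let $p$ be positive, smooth and vanishing at infinity. Let $\Sigma$ be its critical set, and assume that $f(\Sigma)$ has no accumulation point in $\R$.

Then $p$ has a smooth full high-likelihood chart if and only if $\Sigma$ is Lebesgue null and $\{p>\lambda\}\setminus\Sigma$ is connected (or empty) for every $\lambda>0$. If $\Sigma$ has zero $(d-1)$-dimensional Hausdorff measure, this holds if and only if all sets $\{p>\lambda\}$ are connected (or empty).
\end{corollary}

The assumption on $f(\Sigma)$ holds for Morse densities, for which the criterion says that $p$ has exactly one local maximizer. It also holds for real-analytic densities such as Gaussian mixtures, because a real-analytic function takes finitely many values on the critical points in a compact set \cite{SS}.

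\begin{remark}\label{rem:ex}
The corollary provides a chart for
\[
p\propto e^{-(x_1^2+x_2^2-1)^2-x_1}\ \text{ on }\R^2
\qquad\text{and}\qquad
p\propto e^{-(x_1^2+x_2^2-1)^2-x_3^2}\ \text{ on }\R^3 .
\]
The first density has one mode, one saddle and one local minimum, and some of its superlevel sets are annuli. The second has a circle of modes, and some of its superlevel sets are solid tori. Hence $U=\R^d$ is impossible in both cases. So is $\Omega=\R^d$: strong convexity would make the sublevel sets of $f|_U$ compact, and $U$ would be closed as well as open. Both departures from diffeomorphisms of $\R^d$ are therefore necessary.
\end{remark}

\subsection{Global diffeomorphisms and archetypes}

Global diffeomorphisms are recovered by giving up an arbitrarily small probability. The archetypal manifold of \cite{DN} generated by points $e_1,\dots,e_N$ is $\bar{\mathcal M}^\varphi=\varphi^{-1}(\operatorname{conv}\{\varphi(e_1),\dots,\varphi(e_N)\})$.

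\begin{corollary}\label{cor:arch}
Let $p$ be bounded and $C^\infty$-confluent.

Then there is $m>0$ with the following property. For every $\eps>0$ there are a smooth diffeomorphism $\varphi$ of $\R^d$ and finitely many archetypes such that $P(\bar{\mathcal M}^\varphi)>1-\eps$ and the inequality in \eqref{eq:sc} holds for all $x,y\in\bar{\mathcal M}^\varphi$.
\end{corollary}

\begin{proof}
Take a chart $\varphi_0$ from Theorem~\ref{thm:main} and a compact polytope $\Pi\subset\B^d$ with $P(\varphi_0^{-1}(\Pi))>1-\eps$. Restrict $\varphi_0^{-1}$ to a closed ball in $\B^d$ whose interior contains $\Pi$. Every smooth embedding of a closed $d$-ball in $\R^d$ extends to a diffeomorphism of $\R^d$ \cite{Pa}. Let $\varphi^{-1}$ be such an extension, and take the images of the vertices of $\Pi$ as archetypes.
\end{proof}

\section{Pullback geometry for multimodal distributions}\label{sec:multi}

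Between separated modes, every path passes through lower likelihood. The appropriate benchmark is then the bottleneck value
\[
p^*(x,y)=\sup_\alpha\min_{t\in[0,1]}p(\alpha(t)),
\]
where $\alpha$ ranges over all continuous paths from $x$ to $y$. The following result is proved in Appendix~\ref{app:multi}.

\begin{theorem}[nearly optimal geodesics]\label{thm:multi}
Let $p$ be a bounded continuous density such that $\{p>0\}$ is connected, and let $0<\eps<1$.

Then there is a smooth full convex chart $\varphi:U\to\Omega$ with
\[
\min_{t\in[0,1]}p(\gamma^\varphi_{x,y}(t))\ge(1-\eps)\,p^*(x,y)\qquad\text{for all }x,y\in U.
\]
For the equal mixture of the Gaussians $\mathcal N((\pm2,0,\dots,0),I)$, no full convex chart, even of class $C^0$, achieves this with $\eps=0$.
\end{theorem}

\begin{proof}[Proof sketch]
Triangulate finely, and let simplices communicate only through the facets of a spanning tree that is optimal for bottlenecks. Reassemble the simplices as a convex set. A latent segment must then follow the path in the tree.
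\end{proof}

\section{Conclusions}\label{sec:concl}

High-likelihood geodesics do not require a star shape, a Gaussian profile or contractible superlevel sets. Up to a null set, they exist exactly for confluent densities, and nearly optimal geodesics exist far more generally. These are existence results: they give no training procedure and no bound on the Euclidean distortion of the chart. They do indicate that the topological limits of current pullback models come from insisting on diffeomorphisms of all of $\R^d$. Learning charts onto bounded latent domains, with controlled distortion, is a natural next step.

\appendix

\section{Supplementary material to Section~\ref{sec:star}}\label{app:star}

\subsection{Proof of Lemma~\ref{lem:pot}}

\begin{proof}
Fix a smooth convex $\kappa:\R\to[0,\infty)$ whose zero set is $(-\infty,0]$. For $0<\eps<1$, an \emph{$\eps$-sum} is a finite sum
\[
h(z)=\sum_i a_i\,\kappa(\langle z,e_i\rangle-r),\qquad a_i\ge0,\quad e_i\in\Sph,\quad 1-\eps\le r<1 .
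\]
It is smooth, convex and non-negative on $\R^d$, and it vanishes for $\|z\|\le1-\eps$.

\emph{Step 1: for every continuous $u\ge0$ on $\Sph$ there is an $\eps$-sum $h$ with $u-\eps\le h\le u$ on $\Sph$.}
Put $v=\max\{u-\eps/2,0\}$. Choose $r\in[1-\eps,1)$ such that $|u(\omega)-u(e)|\le\eps/8$ whenever $\langle\omega,e\rangle\ge r$. The same bound then holds for $v$. The number $c=\int_{\Sph}\kappa(\langle\omega,e\rangle-r)\,de$ is positive and independent of $\omega$, and
\[
\Bigl|\frac1c\int_{\Sph}v(e)\,\kappa(\langle\omega,e\rangle-r)\,de-v(\omega)\Bigr|\le\frac\eps8 .
\]
By uniform continuity, a sufficiently fine Riemann sum for this integral gives an $\eps$-sum $h$ with $|h-v|\le\eps/4$ on $\Sph$. Thus $h\ge u-\eps$. If $h(\omega)>0$, some node $e_i$ has $v(e_i)>0$ and $\langle\omega,e_i\rangle>r$, so $u(\omega)\ge3\eps/8$. Then $h(\omega)\le\max\{u(\omega)-\eps/4,\eps/4\}\le u(\omega)$.

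\emph{Step 2: construction of $g$.}
Let $\beta(\omega)=b(\omega)-\frac m2\|\omega-o\|^2$ on $S_o$, and set $\beta(o)=0$ if $o\in\Sph$. This function is non-negative and lower semicontinuous on $\Sph$. It is therefore the increasing limit of continuous functions $\beta_j\ge0$, $j\geq1$. Applying Step 1 successively to $u=\beta_j-(h_1+\dots+h_{j-1})$ gives $2^{-j}$-sums $h_j$ with
\[
\beta_j-2^{-j}\le h_1+\dots+h_j\le\beta_j\quad\text{on }\Sph .
\]
Hence $\sum_jh_j=\beta$ on $\Sph$, and $h_j(o)=0$ for both types of $o$. Define
\[
g(z)=\frac m2\|z-o\|^2+\sum_{j\geq 1} h_j(z).
\]
The sum is locally finite on $\B^d$ and vanishes for $\|z\|\le\frac12$. So $g$ is smooth and $\nabla^2g\succeq mI$.

\emph{Step 3: behaviour along rays.}
The map $(\omega,s)\mapsto o+s(\omega-o)$ is a diffeomorphism from $S_o\times(0,1)$ onto $\B^d\setminus\{o\}$. Fix $\omega$ and let $G(s)=g(o+s(\omega-o))$. Each summand of $G$ is convex, non-negative and zero at $s=0$, hence non-decreasing. The quadratic term gives $G'>0$. Convexity of the summands gives $G(s)\le2sG(\frac12)$ for $s\le\frac12$, so $G(0+)=0$. By monotone convergence,
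\[
G(1-)=\frac m2\|\omega-o\|^2+\beta(\omega)=b(\omega).
\]
Thus $\Lambda$ is a bijection onto the stated set and a local diffeomorphism.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:star}}

\begin{proof}
(i) Let $\tilde f=f\circ\phi^{-1}-f(\phi^{-1}(0))$, and let $b(\omega)$ be the supremum of $\tilde f$ on the ray of $S$ with direction $\omega$. The map $\Phi(y)=(y/\|y\|,\tilde f(y))$ is a continuous bijection from $S\setminus\{0\}$ onto $\{(\omega,t):0<t<b(\omega)\}$. By invariance of domain this set is open and $\Phi$ is a homeomorphism. So $b$ is lower semicontinuous. It is positive on the compact sphere, so $b\ge m/2$ for some $m>0$.

Let $g$ be any strongly convex function on an open convex set $\Omega\ni0$ with minimum $g(0)=0$ and with supremum $b(\omega)$ on the ray of direction $\omega$. Lemma~\ref{lem:pot} with $o=0$ provides a smooth one on $\B^d$. The argument for $\Phi$ shows that $\Lambda(z)=(z/\|z\|,g(z))$ is a homeomorphism from $\Omega\setminus\{0\}$ onto the same set.

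Put $\psi=\Lambda^{-1}\circ\Phi$ and $\psi(0)=0$. This is a ray-preserving bijection $S\to\Omega$ with $g\circ\psi=\tilde f$. It is continuous at $0$, because strong convexity bounds $\|\psi(y)\|^2$ by a constant times $\tilde f(y)$. Hence it is a homeomorphism.

(ii) Subtract a constant so that $f(x_*)=0$. By the Morse lemma, $f=\frac12\|u\|^2$ in smooth coordinates $u$ near a closed coordinate ball $N$ centred at $x_*$. Let $\chi$ be a cutoff function supported in $\Int N$ and equal to one near $x_*$, and put
\[
X=-(1-\chi)\nabla f-\chi\sum_iu_i\partial_{u_i}.
\]
Both $X$ and $-\nabla f$ strictly decrease $f$ on $N\setminus\{x_*\}$, and they agree outside $N$. For either field, the basin of $x_*$ is the set of points whose trajectory reaches $N$. So $W$ is the basin for $X$, and it is open.

Each $X$-trajectory in $W\setminus\{x_*\}$ ends along a coordinate ray, and each direction belongs to exactly one trajectory. Let $\Phi(x)$ be the pair consisting of this direction and $f(x)$. Since $Xf<0$, the map $\Phi$ is injective. It is a local diffeomorphism near $x_*$, and therefore on all of $W\setminus\{x_*\}$ by transport along the flow of $X/(Xf)$. Its image is an open set $\{(\omega,t):0<t<b(\omega)\}$, and as in (i) we have $b\ge m/2$ for some $m>0$.

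Take $\Lambda$ from Lemma~\ref{lem:pot} with $o=0$. Then $\varphi=\Lambda^{-1}\circ\Phi$ equals $u/\sqrt m$ near $x_*$. It therefore extends to a smooth diffeomorphism $W\to\B^d$, and $f\circ\varphi^{-1}=g$.
\end{proof}

\section{Supplementary material to Section~\ref{sec:main}}\label{app:main}

\subsection{Improving paths}\label{app:paths}

The relation $\prec$ is transitive. If $x,y$ lie in a common box and $f(y)<f(x)$, the segment in box coordinates shows that $y\prec x$.

For $x\in R$, the set $I(x)=\{y:y\prec x\}$ is therefore non-empty. It is also open. Indeed, a box around $y\in I(x)$ contains an earlier point $y'$ of an improving path from $x$ to $y$, and all points of this box with $f<f(y')$ belong to $I(x)$. Since $p>0$ on $R$, we get $P(I(x))>0$.

\begin{lemma}\label{lem:dir}
Let $p$ be $C^k$-confluent. Then $I(x)\cap I(y)\ne\emptyset$ for all $x,y\in R$. Moreover, there is a sequence $z_0\succ z_1\succ\cdots$ such that each $x\in R$ satisfies $z_j\prec x$ for all large $j$.
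\end{lemma}

\begin{proof}
The set $I(x)\times I(y)$ has positive measure, so it contains a pair $(x',y')$ with $I(x')\cap I(y')\neq\emptyset$. Transitivity gives the first claim. For the second, let $(w_j)_{j\ge1}$ be dense in $R$, take any $z_0\in R$, and choose $z_j\in I(z_{j-1})\cap I(w_j)$. Each $I(x)$ contains some $w_j$, and hence all $z_i$ with $i\ge j$.
\end{proof}

In the next two subsections, $p$ is bounded and $C^k$-confluent. We subtract a constant from $f$ so that $\inf_Rf=0$. Since $f(R)$ is open, $f>0$ on $R$. Also $f(z_j)\to0$.

\subsection{Tubes}

A \emph{level embedding} is a $C^k$ diffeomorphism $E$ from an open subset of $\R^n\times\R$ onto an open subset of $R$ such that $f(E(\theta,t))=t$. A $C^k$ map into $R$ satisfying this identity is a level embedding as soon as each slice $E(\cdot,t)$ is injective and, if $k\ge1$, an immersion. This follows from invariance of domain and the inverse function theorem. A \emph{homothety} is a map $A(u)=\lambda u+v$ of $\R^n$ with $\lambda>0$.

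\begin{lemma}\label{lem:tube}
Let $D\subset\R^n$ be open, let $r<s$ and $\eta>0$, and let $E:D\times(r,s+\eta)\to R$ be a level embedding that maps $D\times[s,s+\eta)$ into a box $Q$ with $f(Q)=(a,a')$. Let $s<s'<a'$, and let $A$ be a homothety that maps $\pi_QE(D\times\{s\})$ into $\B^n$.

Then there is a level embedding $E':D\times(r,a')\to R$ that equals $E$ for $t\le s$, takes values in $Q$ for $t\ge s$, and satisfies
\[
\pi_QE'(\theta,t)=A\bigl(\pi_QE(\theta,s)\bigr)\qquad\text{for }t\ge s'.
\]
\end{lemma}

\begin{proof}
Let $s''=(s+s')/2$. Choose a smooth $\xi:[s,a')\to[s,s+\eta)$ with $\xi(t)=t$ near $s$ and $\xi(t)=s$ for $t\ge s''$. Choose a smooth $\zeta:[s,a')\to[0,1]$ that is zero for $t\le s''$ and one for $t\ge s'$. For $t\ge s$, let $E'(\theta,t)$ be the point of $Q$ at level $t$ with
\[
\pi_QE'(\theta,t)=\bigl((1-\zeta(t))\,\mathrm{id}+\zeta(t)A\bigr)\bigl(\pi_QE(\theta,\xi(t))\bigr).
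\]
The right side lies in $\B^n$, because $\B^n$ is convex and $\xi(t)=s$ wherever $\zeta(t)\ne0$. The formula agrees with $E$ for $t$ near $s$, so $E'$ is $C^k$. In box coordinates, each new slice is a slice of $E$ followed by a homothety. Hence $E'$ is a level embedding.
\end{proof}

\paragraph{Continuation along a chain}
A \emph{chain} consists of points $x_0,x_1,\dots$ with strictly increasing levels $t_i=f(x_i)$, and boxes $Q_i$ with $x_0\in Q_0$ and $x_{i+1}\in Q_i\cap Q_{i+1}$. Every regular point lies in arbitrarily small boxes. By compactness, a reversed improving path in an open set $O$ can therefore be subdivided into a finite chain with boxes in $O$.

Fix $\theta_0\in D$. Call $E$ \emph{ready at $i$} if, for some $\eta>0$, it is a level embedding of $D\times(r,t_i+\eta)$ with
\[
E(\theta_0,t_i)=x_i,\qquad E(D\times[t_i,t_i+\eta))\subset Q_i .
\]
Given such an $E$, apply Lemma~\ref{lem:tube} with $s=t_i$, $s'=t_{i+1}$ and
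\[
A(u)=\pi_{Q_i}(x_{i+1})+\lambda\bigl(u-\pi_{Q_i}(x_i)\bigr).
\]
The set $A(\B^n)$ lies within distance $2\lambda$ of $\pi_{Q_i}(x_{i+1})$, and $Q_i\cap Q_{i+1}$ is a neighbourhood of $x_{i+1}$. So for small $\lambda$ and a small new $\eta$, the restriction of $E'$ is ready at $i+1$. This step keeps $D$, changes nothing at levels $t\le t_i$, and takes values in $Q_i$ at levels $t\ge t_i$. Replacing $f$ by $-f$ gives the same construction for decreasing levels.

\paragraph{The initial tube}
Subdivide improving paths from each $z_j$ to $z_{j+1}$. This gives an infinite chain that contains all $z_j$ and whose levels decrease to $0$. Start from $(\pi_{Q_0},f)^{-1}$, with $D=\B^n$ and $\theta_0=\pi_{Q_0}(z_0)$, and continue along this chain. Above any positive level only finitely many steps have an effect, so the limit is a level embedding. After a smooth identification of $\B^n$ with $\R^n$, we obtain a level embedding
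\[
E_0:\R^n\times(0,f(z_0))\to R
\]
whose image contains $z_j$ for every $j\ge1$.

\subsection{Combs}

For $X\subset\R^n\times(0,\infty)$, put
\[
X^\dn=\{(\theta,s):0<s\le t\text{ for some }(\theta,t)\in X\}.
\]
If $X$ is open, so is $X^\dn$. A \emph{comb} is an open set $C$ with $C=C^\dn$. A level embedding $E:C\to R$ of a comb is \emph{admissible} if, for some $\tau>0$, the comb contains $\R^n\times(0,\tau)$ and $E=E_0$ there. In that case $z_j\in E(C)$ for all large $j$.

If $K\subset C$ is compact, then $K^\dn\cap\{t\ge\tau\}$ is compact for each $\tau>0$. Since $f$ is positive and continuous on $R$, it follows that $E(K^\dn)$ is closed in $R$.

\begin{lemma}\label{lem:capture}
Let $E:C\to R$ be admissible, let $K\subset C$ be compact, and put $F=E(K^\dn)$. Let $Q$ be a box with $f(Q)=(a,a')$ whose closure is a compact subset of $R\setminus F$. Let $Z\subset Q$ be compact and non-empty, and let $\delta>0$.

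Then there are an admissible $E':C'\to R$ and a compact set $K'$ with $K\subset K'\subset C'$ such that $E'=E$ on $K^\dn$ and
\[
F\cup Z\subset E'(K'^\dn)\subset F\cup Q\cup\{f<a+\delta\}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a route from $Q$ to the comb.}
Choose $q\in Q$ with $f(q)<\min\{a+\delta,\min_Zf\}$. By Lemma~\ref{lem:dir}, there is an improving path from $q$ to some $z_j\in E(C)$. The set $F$ is closed in $R$, misses $q$, and lies in the open set $E(C)$. If the path meets $F$, we stop it shortly before its first point in $F$. In either case we get an improving path $\Gamma$, disjoint from $F$, from $q$ to a point $x_0=E(\theta_0,t_0)$.

\emph{Step 2: a margin around $K$.}
For small $\eps$, the closed $\eps$-neighbourhood $L_\eps$ of $K$ is a compact subset of $C$. The sets $L_\eps^\dn\cap E^{-1}(\Gamma\cup\overline Q)$ are compact, since $f$ has a positive minimum on $\Gamma\cup\overline Q$. As $\eps\to0$ they decrease to $K^\dn\cap E^{-1}(\Gamma\cup\overline Q)=\emptyset$. So one of them is empty. For the corresponding $L=L_\eps$, put
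\[
V=(\Int L)^\dn,\qquad O=R\setminus E(L^\dn).
\]
Then $V$ is a comb containing $K^\dn$, and $O$ is an open set that contains $\Gamma\cup\overline Q$ and misses $E(V)$.

\emph{Step 3: the new branch.}
Subdivide the reverse of $\Gamma$ into a chain $x_0,\dots,x_N=q$ with boxes in $O$ and $Q_N=Q$. For a small ball $D$ around $\theta_0$ and a small $\eta$, the set $D\times(0,t_0+\eta)$ lies in $C$, and the restriction of $E$ to it is ready at $0$. Continue it to a map $T$ that is ready at $N$.

The slice $\pi_QT(\cdot,t_N)$ has open image, which contains an open ball $B'$. Shrink $D$ to the preimage of $B'$. Apply Lemma~\ref{lem:tube} once more, with $s=t_N$, $s'=\min_Zf$ and a homothety mapping $B'$ onto $\B^n$. The resulting level embedding, again called $T$, is defined on $D\times(0,a')$ and satisfies
\[
T=E\ \text{ for }t\le t_0,\qquad T\in O\ \text{ for }t\ge t_0,\qquad T\in Q\ \text{ for }t\ge f(q).
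\]
Its image contains $Q\cap\{f\ge s'\}$, and hence $Z$.

\emph{Step 4: gluing.}
Define the comb
\[
C'=V\cup\bigl(C\cap\{t<t_0\}\bigr)\cup\bigl(D\times(0,a')\bigr).
\]
Let $E'=E$ on the first two sets and $E'=T$ on the third. The comb $V$ misses $D\times[t_0,a')$. Otherwise it would contain a point $(\theta,t_0)$ with $\theta\in D$, and $E$ maps such points into $O$. So the definitions agree on overlaps, and $E'$ is a local $C^k$ diffeomorphism.

Injectivity can be checked level by level. Below $t_0$ we have $E'=E$. At a level $t\ge t_0$ only $V$ and $D\times(0,a')$ are present, and their images lie in the disjoint sets $E(V)$ and $O$. Thus $E'$ is a level embedding. It is admissible because nothing changed below $t_0$.

Finally, put $K'=K\cup T^{-1}(Z)$. The claimed inclusions hold because the image of $T$ lies in $Q\cup\{f<f(q)\}$.
\end{proof}

\begin{lemma}\label{lem:full}
There are a lower semicontinuous $b:\R^n\to(0,\infty]$ and a level embedding $E$ of the set $C=\{(\theta,t):0<t<b(\theta)\}$ such that $P(E(C))=1$.
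\end{lemma}

\begin{proof}
\emph{Step 1: packing by boxes.}
Let $O\subset R$ be open. We claim that, up to arbitrarily small probability, $O$ is filled by finitely many boxes $Q_i$ that have pairwise disjoint compact closures in $O$ and pairwise distinct lower levels $a_i=\inf_{Q_i}f$.

Finitely many boxes in $O$ cover all but a small part of its probability. Make them disjoint as Borel sets, approximate these sets from inside by compact sets, and thicken the compact sets to disjoint open sets, each still contained in one box. In the coordinates of that box, take a dyadic grid, translated so that all grid hyperplanes have probability zero. This excludes only countably many shifts in each coordinate. Up to these hyperplanes, the open set is a countable disjoint union of open cubes, and each cube is a box. Keeping finitely many cubes and shrinking them slightly proves the claim.

\emph{Step 2: one round of growth.}
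We construct admissible maps $E_j:C_j\to R$ and compact sets $K_j\subset C_j$, starting from $E_0$ and $K_0=\emptyset$. Given $E_j$ and $K_j$, let $F=E_j(K_j^\dn)$. Apply Step 1 to $R\setminus F$. Since $P(R)=1$, we can choose the boxes and non-empty compact sets $Z_i\subset Q_i$ so that
\[
P\Bigl(F\cup\bigcup_iZ_i\Bigr)>1-2^{-j}.
\]
Order the boxes so that $a_1<a_2<\cdots$, and let $\delta>0$ be smaller than all gaps $a_{i+1}-a_i$. Apply Lemma~\ref{lem:capture} to $(Q_1,Z_1),(Q_2,Z_2),\dots$ in turn. This is allowed: after $i$ applications, the set playing the role of $F$ lies in
\[
F\cup Q_1\cup\dots\cup Q_i\cup\{f<a_i+\delta\},
\]
which misses $\overline Q_{i+1}$.

We obtain an admissible $E_{j+1}:C_{j+1}\to R$ that equals $E_j$ on $K_j^\dn$, and a compact set $K'\supset K_j$ with $P(E_{j+1}(K'^\dn))>1-2^{-j}$. Choose $\tau>0$ with $\R^n\times\{\tau\}\subset C_{j+1}$. Let $K_{j+1}\subset C_{j+1}$ be a compact neighbourhood of $K'\cup(\{\|\theta\|\le j\}\times\{\tau\})$.

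\emph{Step 3: the limit.}
The set $C=\bigcup_jK_j^\dn=\bigcup_j(\Int K_j)^\dn$ is a comb that projects onto $\R^n$. It therefore has the stated form, with $b$ positive and lower semicontinuous. Define $E=E_j$ on $K_j^\dn$. These definitions are consistent, and $E$ is a level embedding on each of the increasing open sets $(\Int K_j)^\dn$. Hence $E$ is a level embedding of $C$, and $P(E(C))=1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\textbf{(iii)$\Rightarrow$(i):}
Take $b$ and $E$ from Lemma~\ref{lem:full}. The function $b$ has a positive lower bound on each compact set. So there is a smooth non-decreasing $h:[0,\infty)\to[1,\infty)$ with $h(\|\theta\|^2)^2\,b(\theta)\ge1$ for all $\theta$. The map $H(\theta)=h(\|\theta\|^2)\theta$ is a smooth diffeomorphism of $\R^n$. Treating $\|\theta\|\ge1$ and $\|\theta\|\le1$ separately gives
\[
b(\theta)\bigl(1+\|H(\theta)\|^2\bigr)\ge2m,\qquad m:=\tfrac12\min\Bigl\{1,\min_{\|\theta\|\le1}b(\theta)\Bigr\}>0.
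\]
Fix $o\in\Sph$ and let $\operatorname{st}:S_o\to\R^n$ be stereographic projection, so that $\|\omega-o\|^2=4/(1+\|\operatorname{st}\omega\|^2)$. With $\Theta=H^{-1}\circ\operatorname{st}$, we get $b(\Theta(\omega))\ge\frac m2\|\omega-o\|^2$.

Apply Lemma~\ref{lem:pot} to $b\circ\Theta$. Since $o\notin\B^d$, the formula
\[
\varphi^{-1}(z)=E\bigl(\Theta(\omega(z)),g(z)\bigr)
\]
defines a $C^k$ diffeomorphism from $\B^d$ onto $U=E(C)$. We have $P(U)=1$ and $f\circ\varphi^{-1}=g$, up to the constant subtracted from $f$.

\medskip
\textbf{(i)$\Rightarrow$(ii):} This is immediate.

\medskip
\textbf{(ii)$\Rightarrow$(iii):}
Let $g=f\circ\varphi^{-1}:\Omega\to\R$. For $k=0$ we use only continuity of $g$ and \eqref{eq:qc}, which strict convexity implies. By \eqref{eq:qc}, $g$ has at most one minimizer. Let $\Omega'$ be $\Omega$ without this point, and let $U'=\varphi^{-1}(\Omega')$.

We first show that $U'\subset R$. Let $z\in\Omega'$. If $k\ge1$, convexity gives $\nabla g(z)\ne0$. If $k=0$, choose $w$ with $g(w)<g(z)$. On the open set $\{g>g(w)\}$, condition \eqref{eq:qc} makes $g$ strictly increasing along rays from $w$. So $z'\mapsto((z'-w)/\|z'-w\|,g(z'))$ is continuous and injective there, and invariance of domain provides a box around $\varphi^{-1}(z)$. Thus $U'\subset R$ and $P(R)=1$.

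Now let $x,y\in R$. By Appendix~\ref{app:paths}, the open sets $I(x)$ and $I(y)$ have positive probability, so both meet $U'$. Since $d\ge2$, we can choose distinct points $x'\in I(x)\cap U'$ and $y'\in I(y)\cap U'$ whose geodesic avoids the minimizer, if there is one. This geodesic lies in $R$. Let $w'$ minimize $f$ on it. By \eqref{eq:qc}, $f$ strictly decreases from either endpoint to $w'$, unless that endpoint is $w'$. Hence $\emptyset\ne I(w')\subset I(x)\cap I(y)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:conn}}

\begin{proof}
Here $k=\infty$ and $R=\R^d\setminus\Sigma$. Write $R_t=R\cap\{f<t\}$. If the chart exists, then $p$ is confluent. So $\Sigma$ is null, and Lemma~\ref{lem:dir} joins any two points of $R_t$ within $R_t$.

Conversely, assume that $\Sigma$ is null and every non-empty $R_t$ is connected. List the critical values of $f$ as $\min f=c_0<c_1<\cdots$, appending $\infty$ if the list is finite. Let $S_i=\{c_i<f<c_{i+1}\}$. Since $f$ is proper, the flow of $\nabla f/\|\nabla f\|^2$ identifies each component of $S_i$ with a product $N\times(c_i,c_{i+1})$, where $N$ is a connected manifold and $f$ is the second coordinate. Consequently,
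\begin{equation}\label{eq:slab}
y\prec x\quad\text{whenever $x,y$ lie in one component of $S_i$ and }f(y)<f(x).
\end{equation}
The set $S_0=R_{c_1}$ is connected. Call $x\in R$ \emph{good} if $I(x)$ meets $S_0$. By \eqref{eq:slab}, all points of $S_0$ are good, and $I(x)\cap I(y)\ne\emptyset$ for any good $x,y$.

Suppose that all points of $R_{c_i}$ are good, where $i\ge1$ and $c_i<\infty$. Regular points at level $c_i$ are then good too. Let $A$ be a component of $S_i$. It is a proper open subset of the connected set $R_{c_{i+1}}$, so it has a boundary point $x$ in that set. As $A$ is closed in $S_i$, we have $f(x)=c_i$. In a small box around $x$, the part where $f>c_i$ is connected, lies in $S_i$ and meets $A$, so it is contained in $A$. Thus $A$ has good points at levels arbitrarily close to $c_i$, and \eqref{eq:slab} shows that all its points are good. By induction all of $R$ is good. So $p$ is confluent, and Theorem~\ref{thm:main} applies.

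The last assertion follows from the standard fact that a closed set of zero $(d-1)$-dimensional Hausdorff measure is Lebesgue null, is nowhere dense, and does not disconnect any connected open subset of $\R^d$.
\end{proof}

\section{Supplementary material to Section~\ref{sec:multi}}\label{app:multi}

\subsection{Proof of Theorem~\ref{thm:multi}}

\begin{proof}
Define $\delta>0$ by $e^{-2\delta}=1-\eps$. Take a locally finite triangulation of the open set $M=\{p>0\}$ by affine simplices on each of which $f$ varies by at most $\delta$. Below, simplex means closed $d$-simplex.

\emph{Step 1: a spanning tree.}
Let $G$ be the graph whose vertices are the simplices and whose edges are their common facets. The simplices containing a given point induce a connected subgraph, because the $(d-2)$-skeleton does not disconnect a small ball around that point. By local finiteness, the simplices meeting a given path in $M$ also induce a connected subgraph. In particular, $G$ is connected.

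For $j\in\mathbb Z$, let $G_j$ be induced by the simplices $\sigma$ with $\min_\sigma f<(j+1)\delta$. Since $p$ is bounded, $G_j$ is empty for very negative $j$. Successively extend a maximal forest of $G_{j-1}$ to a maximal forest of $G_j$. The union is a spanning tree $\mathcal T$ of $G$. If two simplices are connected in $G_j$, their path in $\mathcal T$ lies in $G_j$.

Call the relative interior of a facet that is an edge of $\mathcal T$ a \emph{window}. Let $U$ be the union of all windows and all interiors of simplices. It is open, and $P(U)=1$.

\emph{Step 2: a convex realization.}
Enumerate the simplices $\sigma_0,\sigma_1,\dots$ in breadth-first order in $\mathcal T$, so that each $\sigma_i$ with $i\ge1$ has exactly one earlier neighbour, its parent. We choose affine automorphisms $L_i$ of $\R^d$ and put $\Delta_i=L_i(\sigma_i)$. We maintain the property that $\Pi_i=\Delta_0\cup\dots\cup\Delta_i$ is a convex polytope whose facets are exactly those facets of $\Delta_0,\dots,\Delta_i$ not yet used for gluing.

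Start with $L_0=\mathrm{id}$. Suppose that $\sigma_i$ shares the facet $\tau$ with its parent $\sigma_l$. Then $L_l(\tau)$ is a facet of $\Pi_{i-1}$. Set $L_i=L_l$ on $\tau$. Send the remaining vertex of $\sigma_i$ to a point just outside the barycentre of $L_l(\tau)$, strictly on the inner side of all other facet hyperplanes of $\Pi_{i-1}$. This is the beneath-beyond construction \cite[Sec.~5.2]{Gr}: the union $\Pi_i$ is convex, and its facets are those of $\Pi_{i-1}$ and $\Delta_i$ other than $L_l(\tau)$.

It follows that $\Int\Pi_i$ is the disjoint union of $\Int\Pi_{i-1}$, $\Int\Delta_i$ and the relative interior $W_i$ of $L_l(\tau)$. So the maps $L_i$ define a continuous bijection, hence a homeomorphism, $\varphi_0$ from $U$ onto the open convex set $\Omega=\bigcup_i\Int\Pi_i$.

\emph{Step 3: smoothing.}
Fix $i\geq1$, with parent index $l$, and let $\{s=0\}$ be the hyperplane of $W_i$, where $s$ is affine. The affine map $A=L_l\circ L_i^{-1}$ fixes this hyperplane pointwise and preserves its sides. So $A(z)=z+s(z)v$ for a vector $v$ with $c:=\langle\nabla s,v\rangle>-1$. It is the time-one map of the time-dependent field
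\[
X_\lambda(z)=\frac{s(z)\,v}{1+\lambda c},\qquad 0\le\lambda\le1 .
\]
Let $N$ be the closed bipyramid over $\overline W_i$ with apexes at the barycentres of $\Delta_l$ and $\Delta_i$. The set $W_i$ is closed in $\Omega$ and lies in $\Int N$. Choose a smooth $\chi:\Omega\to[0,1]$ that equals one near $W_i$ and vanishes outside $N$.

Along trajectories of $\chi X_\lambda$, the value of $s$ changes by a factor bounded away from $0$ and $\infty$. For each $\eta>0$, the set $N\cap\{|s|\ge\eta\}$ is a compact subset of $\Omega$. So the flow exists for $0\le\lambda\le1$ in both directions. Its time-one map $\Psi_i$ is a diffeomorphism of $\Omega$ that preserves $\Int\Delta_i$, equals $A$ near $W_i$, and equals the identity near every other $W_j$.

Put $\Psi_0=\mathrm{id}$. Define $\varphi=\Psi_i\circ L_i$ on $\Int\sigma_i$ and $\varphi=\varphi_0$ on the windows. Near the window between $\sigma_i$ and its parent $\sigma_l$, this map equals $L_l$ on both sides. Hence $\varphi:U\to\Omega$ is a smooth diffeomorphism that maps each $\Int\sigma_i$ onto $\Int\Delta_i$.

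\emph{Step 4: geodesics follow the tree.}
The intersection of $\Omega$ with the hyperplane of $W_i$ is convex, contains $W_i$ and misses its relative boundary. So it equals $W_i$. The two sides of this hyperplane in $\Omega$ therefore correspond to the two subtrees obtained by deleting that edge from $\mathcal T$.

Let $x,y\in U$, and choose simplices $\sigma_x\ni x$ and $\sigma_y\ni y$. Let $Y$ be the union of the simplices on the path from $\sigma_x$ to $\sigma_y$ in $\mathcal T$. Consider the interiors of these simplices together with all their windows. The image of this set under $\varphi$ is the intersection of $\Omega$ with one closed half-space for each edge leaving the path. It is convex and contains $\varphi(x)$ and $\varphi(y)$, so $\gamma^\varphi_{x,y}$ stays in $Y$.

Let $\alpha$ be any path from $x$ to $y$ in $M$, and put $j=\lfloor\max(f\circ\alpha)/\delta\rfloor$. All simplices meeting $\alpha$ belong to $G_j$. By Step 1, so do all simplices forming $Y$. Thus
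\[
f<(j+2)\delta\le\max(f\circ\alpha)+2\delta\quad\text{on }Y,
\]
which gives $\min(p\circ\gamma^\varphi_{x,y})\ge(1-\eps)\min(p\circ\alpha)$. Paths that leave $M$ have $\min(p\circ\alpha)=0$. Taking the supremum over $\alpha$ proves the first claim.

\emph{Step 5: sharpness.}
The mixture has density $p\propto e^{-\|x\|^2/2}\cosh(2x_1)$. Let $e=(1,0,\dots,0)$. On $\{x_1=0\}$ we have $p\le p(0)$, with equality only at $0$. Also $p(te)>p(0)$ for $0<|t|\le1$, because $2\tanh(2t)>t$ on $(0,1]$. So for $x$ near $-e$ and $y$ near $e$ we have $p^*(x,y)=p(0)$, and every path attaining this value passes through $0$.

Suppose that a full convex chart $\varphi:U\to\Omega$ achieved $\eps=0$. The set $U$ is dense, so we may fix $x\in U$ near $-e$. Then $0\in U$, and for all $y\in U$ near $e$ the point $\varphi(y)$ lies on the line through $\varphi(x)$ and $\varphi(0)$. These points form a non-empty open subset of $\R^d$, which is impossible for $d\ge2$.
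\end{proof}

\end{document}
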